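# SHARP EXPONENTS FOR VARIANCE-WEIGHTED AND STANDARDIZED EMPIRICAL U-PROCESSES

Claude

*Autonomous unpublished manuscript*

Schneemeier weighted the empirical U-process by a function of a majorant of its variance and discarded the points where this majorant is below $1/n$. We determine how far one can go when the variance itself is used and the cutoff is lowered or removed. Without cutoff, the power $x^\gamma$, $0<\gamma<1/2$, gives tightness for all rowwise independent arrays with asymptotically equicontinuous mean functions iff $\gamma<1/4$. For i.i.d. observations and $m\ge3$, a continuous nondecreasing weight $q$ gives weak convergence for all kernels of order $m$ iff $\liminf_{x\downarrow0}q(x)x^{-(2m-1)/(6m-6)}>0$. In the same setting the supremum of the standardized process is almost surely $o(n^{(m-2)/6})$, and examples show that no better rate holds for all kernels. For i.i.d. observations and $m=2$, its worst order in probability is $(\log n)^{1/2}$.

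*AMS subject classification.* Primary 60F17; secondary 60F15.

*Key words and phrases.* U-process, weight function, variance, standardized empirical process, integral test.

## 1. Introduction

Let $\xi_{n1},\dots,\xi_{nn}$ be independent random elements of a measurable space $(Z,\mathscr D)$, and let $h\colon Z^m\to\mathbb R$ be a measurable kernel, not necessarily symmetric. With $E_n$ the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$, put

$$H_n(t):=\operatorname{card}(E_n)^{-1}\sum_{(i_1,\dots,i_m)\in E_n}1\big(h(\xi_{ni_1},\dots,\xi_{ni_m})\le t\big),\qquad \overline H_n(t):=\mathbb EH_n(t),$$

$$U_n(t):=n^{1/2}[H_n(t)-\overline H_n(t)],\qquad v_n(t):=\mathbb EU_n(t)^2 .$$

In the i.i.d. case Silverman (1983) proved weak convergence of $U_n/q(\overline H_n)$ for a class of weights $q$. Schneemeier (1993) observed that $v_n$ may be much smaller than $\overline H_n$. He replaced the argument of $q$ by any nondecreasing $V_n$ satisfying

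$$\mathbb E[U_n(t)-U_n(r)]^2\le K[V_n(t)-V_n(r)+n^{-1}],\qquad r<t.\tag{1}$$

Under an equicontinuity condition, his Theorem 3.4 gives tightness of $U_n/q(V_n)$ restricted to $n^{-1}\le V_n<1-n^{-1}$. Near $0$ it admits $q(x)=x^\gamma$ for every $\gamma<1/2$.

On that range (1) implies $v_n\le2KV_n$. The limiting form of his idea is therefore to use $v_n$ itself as the argument, and then to ask whether the cutoff is needed. In Section 3 we cut off at $n^{-\theta}$, $1\le\theta\le\infty$. For $\theta=1$ every $\gamma<1/2$ remains admissible. For $\theta>1$ the critical exponent is

$$\frac1{2\min(\theta,2)}\quad\text{for arrays},\qquad\quad\frac13+\frac1{6\min(\theta,m-1)}\quad\text{for i.i.d. sequences and }m\ge3 .$$

The first critical value is not admissible, while the second is.

Section 4 treats, in the i.i.d. case, the standardized supremum $M_n:=\sup_t|U_n(t)|/v_n(t)^{1/2}$. For $m=1$ and a continuous distribution, $M_n/(2\log\log n)^{1/2}\to1$ in probability [Jaeschke (1979), Eicker (1979)]. We show that the worst order is $(\log n)^{1/2}$ for $m=2$, and that polynomial growth occurs from $m=3$ on. For $m\ge3$ the best almost sure bound valid for all kernels is $o(n^{(m-2)/6})$. An integral test decides which rates a single kernel can exceed in probability along the whole sequence.

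The closest later results known to us are the ratio limit theorems for empirical processes of Giné, Koltchinskii and Wellner (2003), and the maximal inequalities and Gaussian approximations for U-statistics of Chen and Kato (2020) and Imai and Koike (2025). The last paper standardizes by the exact variance and allows any degree of degeneracy. The bounds in these papers involve envelopes or higher moments in addition to the variance, so they leave open how large $U_n$ can be in terms of $v_n$ alone. All proofs are in Section 5.

## 2. Basic definitions and a criterion for tightness

Throughout, $m$ is fixed and $n\ge2m$. The *i.i.d. case* means that $\xi_{ni}=\xi_i$ for one i.i.d. sequence with law $\nu$; we then write $H$ for $\overline H_n$. Statements about all kernels, or about the existence of a kernel, include the choice of $Z$ and of the laws. In the i.i.d. case we call a kernel *regular* if it is symmetric and $H$ is continuous.

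A *weight function* is a continuous nondecreasing $q\colon(0,\infty)\to(0,\infty)$. For $1\le\theta\le\infty$, with $n^{-\infty}:=0$, define

$$W_n(t):=\begin{cases}U_n(t)/q(v_n(t)),&\text{if }v_n(t)>n^{-\theta},\\0,&\text{otherwise.}\end{cases}$$

We call $(W_n)$ *tight* if each sequence $(W_n(t))$ is bounded in probability and, for some totally bounded pseudometric $s$ on $\mathbb R$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{s(r,t)\le\delta}|W_n(t)-W_n(r)|\ge\varepsilon\Big)=0\quad\text{for all }\varepsilon>0 .$$

This is relative $\mathscr L_b$-sequential compactness; see Schneemeier (1993), Theorem 2.1. *Weak convergence* means tightness together with convergence of the finite-dimensional distributions. A tight sequence has $\sup|W_n|=O_{\mathbb P}(1)$. If moreover $W_n(t)\to0$ in probability for every $t$, then $\sup|W_n|\to0$ in probability.

For arrays we impose Schneemeier's equicontinuity condition on $\overline H_n$. It is automatic in the i.i.d. case.

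(V) For some totally bounded pseudometric $s$ on $\mathbb R$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{s(r,t)\le\delta}|\overline H_n(t)-\overline H_n(r)|=0 .$$

We use three facts from Schneemeier (1993), valid for all arrays. First, (1) holds with $V_n=\overline H_n$; in particular $v_n$ is uniformly bounded. Second, by his Proposition 3.1,

$$\mathbb EU_n(t)^{2k}\le C(k,m)[v_n(t)^k+n^{-k}],\qquad k\in\mathbb N.\tag{2}$$

Third, by his Lemma 3.3, for $n^{-1}\le\delta\le1$ and $\varepsilon>0$,

$$\mathbb P\big(\sup\{|U_n(t)-U_n(r)|\colon|\overline H_n(t)-\overline H_n(r)|\le\delta\}\ge\varepsilon\big)\le C\varepsilon^{-6}\delta.\tag{3}$$

**LEMMA 2.1.** *Suppose that (V) holds and that*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\big(\sup\{|W_n(t)|\colon v_n(t)\le\delta\}>\varepsilon\big)=0\quad\text{for all }\varepsilon>0.\tag{T}$$

*Then $(W_n)$ is tight. In the i.i.d. case it converges weakly to a centered Gaussian process.*

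## 3. Weak convergence of the variance-weighted U-process

We begin with arrays.

**LEMMA 3.1.** *Let $\rho\ge1$, $0<\gamma<1/(2\rho)$ and $\varepsilon>0$. There is a constant $C$ such that, for all $n$ and $0<\delta\le1$,*

$$\mathbb P\big(\sup\{|U_n(t)|v_n(t)^{-\gamma}\colon n^{-\rho}<v_n(t)\le\delta\}>\varepsilon\big)\le C\delta .$$

**THEOREM 3.2.** *Let $m\ge1$, $1\le\theta\le\infty$ and $q(x)=x^\gamma$ with $0<\gamma<1/2$. Then $(W_n)$ is tight for all kernels of order $m$ and all arrays satisfying (V) iff $\gamma<1/(2\min(\theta,2))$.*

In the i.i.d. case, with $m\ge3$ and $1<\theta\le\infty$, put

$$\rho:=\min(\theta,m-1),\qquad\gamma_\rho:=\frac13+\frac1{6\rho}.\tag{4}$$

Our results for $m\ge3$ rest on the following upper bound and a matching construction. The upper bound has no logarithmic factor in its second term, which is what allows us to reach the critical exponent.

**PROPOSITION 3.3.** *Consider the i.i.d. case with $m\ge3$ and $1<\theta\le\infty$. Let $1/3<\gamma\le1/2$, $\beta:=\rho(\gamma-\gamma_\rho)$ and $\kappa>0$. There is $K=K(m,\theta,\gamma,\kappa)$ with the following property. Given a nonincreasing sequence $(b_k)\subset(0,1]$, let $A_k$ be the event that*

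$$|U_n(t)|>K\big[n^\kappa v_n(t)^{1/2}+b_kn^\beta v_n(t)^\gamma\big]$$

*for some $2^k\le n<2^{k+1}$ and some $t$ with $v_n(t)>n^{-\theta}$. Then $\sum_kb_k^3\,\mathbb P(A_k)<\infty$.*

**PROPOSITION 3.4.** *Let $m\ge3$, $1<\rho\le m-1$, $d_k>0$ and $\sum d_k^3<\infty$. There is a regular kernel of order $m$ such that, with $k=\lfloor\log_2n\rfloor$ and a constant $C_0=C_0(m)$,*

$$d_k^{-1}n^{\rho\gamma_\rho}\sup\{U_n(t)\colon n^{-\rho}<v_n(t)\le C_0n^{-\rho}\}\to\infty\quad\text{in probability.}$$

**THEOREM 3.5.** *Consider the i.i.d. case with $m\ge3$ and $1<\theta\le\infty$, and define $\gamma_\rho$ by (4). For a weight function $q$ the following are equivalent:*

(i) *$\liminf_{x\downarrow0}q(x)x^{-\gamma_\rho}>0$.*

(ii) *For every kernel of order $m$, $(W_n)$ converges weakly to a centered Gaussian process.*

(iii) *For every regular kernel of order $m$, $\sup|W_n|=O_{\mathbb P}(1)$.*

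The construction also applies to the original formulation with a monotone majorant.

**COROLLARY 3.6.** *Let $m\ge3$, $1<\theta\le m-1$ and $\gamma_\theta<\gamma<1/2$. If $n^{-1}$ is replaced by $n^{-\theta}$ both in (1) and in the cutoff, then Theorem 3.4 of Schneemeier (1993) becomes false for $q(x)=\min(x,1-x)^\gamma$, even for arrays with i.i.d. rows.*

**REMARK 3.7.** Without cutoff, the exponent in Theorem 3.5 is $(2m-1)/(6m-6)$. It equals $5/12$ for $m=3$ and decreases to $1/3$. Thus, in the i.i.d. case, the cube root is the largest power of the variance that is admissible without cutoff for kernels of every order.

## 4. Rates for the standardized U-process in the i.i.d. case

Define

$$M_n(\gamma):=\sup\{|U_n(t)|v_n(t)^{-\gamma}\colon v_n(t)>0\},\qquad M_n:=M_n(1/2).$$

In the next two theorems we assume

$$m\ge3,\qquad\gamma_{m-1}<\gamma\le1/2,\qquad\beta:=(m-1)(\gamma-\gamma_{m-1}).\tag{5}$$

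For $\gamma=1/2$ this gives $\beta=(m-2)/6$.

**THEOREM 4.1.** *Assume (5).*

(i) *For every kernel of order $m$, $n^{-\beta}M_n(\gamma)\to0$ a.s.*

(ii) *For every positive sequence $\varepsilon_n\to0$ there is a regular kernel of order $m$ with $\limsup_nM_n(\gamma)/(\varepsilon_nn^\beta)=\infty$ a.s.*

One kernel cannot stay arbitrarily close to the rate $n^\beta$ at all sample sizes. The necessary loss is as follows.

**THEOREM 4.2.** *Assume (5), and let $(\varepsilon_n)$ be positive and nonincreasing.*

(i) *If $\sum\varepsilon_n^3/n<\infty$, there is a regular kernel of order $m$ with $M_n(\gamma)/(\varepsilon_nn^\beta)\to\infty$ in probability.*

(ii) *If $\sum\varepsilon_n^3/n=\infty$, then $\liminf_nM_n(\gamma)/(\varepsilon_nn^\beta)=0$ a.s. for every kernel of order $m$.*

**THEOREM 4.3.** *For every kernel of order 2, $M_n=O_{\mathbb P}((\log n)^{1/2})$. There are a regular kernel of order 2 and $c>0$ such that $\mathbb P(M_n\ge c(\log n)^{1/2})\to1$.*

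**COROLLARY 4.4.** *If $m\le2$, $\theta=\infty$ and $q(x)=x^\gamma$ with $0<\gamma<1/2$, then $(W_n)$ converges weakly for every kernel in the i.i.d. case.*

The lower bounds for regular kernels all come from one family.

**EXAMPLE.** Let $m\ge2$. Take a countable family $\mathscr J$ of disjoint intervals $J=[u_J,u_J+a_J)\subset[0,1)$, with midpoints $t_J$, and numbers $p_J\in[0,1)$. An observation is a pair $\xi=(\eta,X)$. Here $\eta$ is uniform on $[0,1)$, and $X$ is an independent random subset of $\mathscr J$ which contains the intervals $J$ independently with probabilities $p_J$. We say that $\xi$ *marks* $J$ if $J\in X$.

With $\Sigma:=\eta_1+\dots+\eta_m\bmod1$, put

$$h(\xi_1,\dots,\xi_m):=\begin{cases}(u_J+\Sigma)/2,&\text{if }\Sigma\in J\text{ and one of }\xi_1,\dots,\xi_m\text{ marks }J,\\\Sigma,&\text{otherwise.}\end{cases}$$

This kernel is symmetric and $H$ has a density bounded by 2.

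Let $B_{nJ}$ be the proportion of $m$-subsets of the sample in which some observation marks $J$, and let $\mathscr X:=\sigma(X_1,X_2,\dots)$. For $t\in J$,

$$\mathbb E(H_n(t)\mid\mathscr X)=t+(a_J/2-|t-t_J|)B_{nJ}.$$

Outside the intervals this conditional mean is not random. We use the classical fact that sums modulo 1 of the $\eta_i$ over distinct $m$-subsets are pairwise independent. It gives $\operatorname{Var}(H_n(t)\mid\mathscr X)\le\binom nm^{-1}$, and hence

$$U_n(t_J)=\tfrac12n^{1/2}a_J(B_{nJ}-\mathbb EB_{nJ})+\Delta_{nJ},\qquad\mathbb E(\Delta_{nJ}^2\mid\mathscr X)\le Cn^{1-m}.\tag{6}$$

Now $B_{nJ}$ is a U-statistic. Its kernel has variance at most $mp_J$, and its first projection has variance $p_J(1-p_J)^{2m-1}$. The variance bounds of Hoeffding (1948) yield

$$v_n(t_J)\ge\tfrac14m^2a_J^2p_J(1-p_J)^{2m-1},\qquad\sup_{t\in J}v_n(t)\le\tfrac14m^2a_J^2p_J+Cn^{1-m}.\tag{7}$$

Outside the intervals, $v_n\le Cn^{1-m}$.

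These formulas explain the exponents. There is room for about $1/a$ intervals of length $a$, and one of them is likely to be marked if $p\approx a/n$. The variance is then $v\approx a^3/n$, while one mark moves $U_n$ by about $an^{-1/2}\approx n^{-1/6}v^{1/3}$. This works down to $v\approx n^{1-m}$, where the displacement is $n^{(m-2)/6}$ standard deviations.

## 5. Proofs

Constants $c,C>0$ may depend on $m$ and on the fixed parameters of the statement being proved. The functions $U_n$ and $v_n$ are right-continuous, and every subset of $\mathbb R$ has a countable subset which is dense in it from the right. It therefore suffices to prove upper bounds with $t$ restricted to a finite set $F$, provided they do not depend on $F$. We do so throughout. As is customary for ratio suprema, we split $F$ according to the size of the variance.

If $\mu$ and $f+\mu$ are nondecreasing, then

$$f(t)\le f(t')+\mu(t')-\mu(t)\qquad\text{for }t\le t'.\tag{8}$$

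Suppose that $T$ is finite and $\mu(T)$ is covered by $D$ intervals of length $a$. These divide $T$ into at most $D$ *cells*. The first and last points of the cells form a set $S\subset T$, which we call an *$a$-net*. By (8),

$$\operatorname{card}S\le2D,\qquad\max_T|f|\le\max_S|f|+a.\tag{9}$$

Part (i) of the next lemma is the familiar comparison of supremum and mean square under monotonicity, which also produces the cube root in the discrepancy inequality of LeVeque (1965). Part (ii) says that different scales must share the available length.

**LEMMA 5.1.** *Let $f$ be a stochastic process and $\mu$ a deterministic function, with $\mu$ and $f+\mu$ nondecreasing.*

(i) *If $\mathbb Ef^2\le x$ on a finite set $T$ and $\mu(T)$ is covered by $D$ intervals of length $a/2$, then $\mathbb P(\max_T|f|>a)\le8Dx/a^2$.*

(ii) *Let $0<\lambda<1$. For $k$ in a set of positive integers, let $a_k,x_k>0$ and let $\mathbb Ef^2\le x_k$ on a finite set $T_k$. Assume $a_{k'}\le\lambda^{k'-k}a_k$ and $x_{k'}\le\lambda^{k'-k}x_k$ for $k<k'$. Then*

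$$\sum_k\frac{a_k^3}{x_k}\,\mathbb P\big(\max_{T_k}|f|>a_k\big)\le C(\lambda)\operatorname{Leb}\Big(\bigcup_k\{u\colon\operatorname{dist}(u,\mu(T_k))\le a_k\}\Big).$$

**PROOF.** Part (i) follows from (9) and Chebyshev's inequality.

In (ii) we may assume that there are finitely many $k$. It suffices to treat $\max f$, since $-f(-t)$ and $-\mu(-t)$ satisfy the same hypotheses. Put

$$T_k(u):=\{t\in T_k\colon a_k/4\le u-\mu(t)\le a_k/2\},\qquad\varphi_k(u):=\mathbb P\big(f(t)>a_k\text{ for some }t\in T_k(u)\big).$$

By Fubini's theorem, $\int\varphi_k(u)\,du\ge(a_k/4)\mathbb P(\max_{T_k}f>a_k)$. All $\varphi_k$ vanish outside the union in the statement. So it is enough to show that $\sum_ka_k^2\varphi_k(u)/x_k\le C(\lambda)$ for every $u$.

Fix $u$, consider only those $k$ with $T_k(u)\ne\varnothing$, and let $k'$ be the largest of them. If $t'\ge\max T_k(u)$ and $\mu(t')\le u$, then (8) gives

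$$\varphi_k(u)\le\mathbb P(f(t')>a_k/2)\le4\,\mathbb Ef(t')^2/a_k^2 .$$

The choice $t'=\max T_k(u)$ shows that each term of the sum is at most 4.

Choose $k_0$ with $\lambda^{k_0}<1/2$. If $k\le k'-k_0$ and $t'\in T_{k'}(u)$, then $\mu(t')\ge u-a_{k'}/2>u-a_k/4$, so that $t'>\max T_k(u)$. With this $t'$ the $k$th term is at most $4x_{k'}/x_k\le4\lambda^{k'-k}$. Hence the sum is at most $4k_0+4/(1-\lambda)$. □

**LEMMA 5.2.** *For every array and $x>0$,*

$$\mathbb P\big(|U_n(t)|>v_n(t)^{1/2}\text{ for some }t\text{ with }v_n(t)\le x\big)\le16n^{3m}x .$$

**PROOF.** The process $Y_t:=\operatorname{card}(E_n)H_n(t)$ is nondecreasing, with values in $\{0,\dots,n^m\}$. Let $z(t)$ be an integer nearest to $\mathbb EY_t$. Since $|z(t)-\mathbb EY_t|\le|Y_t-\mathbb EY_t|$ always holds, we have $|z(t)-\mathbb EY_t|\le(\operatorname{Var}Y_t)^{1/2}$. Thus $Y_t=z(t)$ implies $|U_n(t)|\le v_n(t)^{1/2}$.

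If $v_n(t)\le x$, then $\mathbb P(Y_t\ne z(t))\le4\operatorname{Var}Y_t\le4n^{2m}x$. Group these $t\in F$ by the value of $z(t)$. If $Y_t=z(t)$ at the first and last point of a group, the same holds throughout the group. There are at most $2(n^m+1)$ such points. □

**Notation for the i.i.d. case.** Let $\psi_t$ be the average of $1(h\le t)$ over the $m!$ permutations of its arguments. For $1\le j\le m$ put

$$g_{jt}(z_1,\dots,z_j):=\mathbb E\psi_t(z_1,\dots,z_j,\xi_{j+1},\dots,\xi_m)-H(t),$$

$$\zeta_j(t):=\int g_{jt}^2\,d\nu^j,\qquad w_n(t):=\sum_{j=1}^mn^{1-j}\zeta_j(t).$$

Hoeffding's formula $v_n=n\binom nm^{-1}\sum_j\binom mj\binom{n-m}{m-j}\zeta_j$ shows that

$$cw_N\le v_n\le Cw_N\qquad\text{for }2m\le N\le n<2N.\tag{10}$$

An integer-valued random variable whose mean has distance $d$ from $\mathbb Z$ has variance at least $d(1-d)\ge d/2$. Apply this to $m!\,\psi_t$. If $w_n\le x$ on a finite set $T$ and $\tau\ge\min(1,n^{m-1}x)$, we obtain

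$$H(T)\subset\Gamma(\tau):=\{u\in[0,1]\colon\operatorname{dist}(u,\mathbb Z/m!)\le2\,m!\,\tau\}.\tag{11}$$

The set $\Gamma(\tau)$ consists of at most $m!+1$ intervals of length at most $C\tau$. Since $g_{jt}+H(t)$ is nondecreasing in $t$, Lemma 5.1(i) gives

$$\nu^j\big(\max_{t\in T}|g_{jt}|>a\big)\le C(1+\tau/a)\,n^{j-1}x\,a^{-2},\qquad a>0.\tag{12}$$

For a bounded symmetric $\phi$ on $Z^j$, let $\Pi\phi:=(I-\nu_1)\cdots(I-\nu_j)\phi$, where $\nu_r$ integrates out the $r$th argument. Let $R_{nj}(\phi)$ be $n^{1/2}$ times the U-statistic of $\xi_1,\dots,\xi_n$ with kernel $\Pi\phi$. The Hoeffding decomposition reads

$$U_n(t)=\sum_{j=1}^m\binom mjR_{nj}(g_{jt}).\tag{13}$$

Let $(\xi^r_i)_i$, $1\le r\le j$, be independent copies of the sample, and let $\sigma^r_i$ be independent random signs. Summing over distinct $i_1,\dots,i_j\le n$, put

$$Q(\phi):=\sum\sigma^1_{i_1}\cdots\sigma^j_{i_j}\,\phi(\xi^1_{i_1},\dots,\xi^j_{i_j}).$$

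By the decoupling inequality [de la Peña and Giné (1999), Theorem 3.1.1], the second moment of the norm of a vector-valued U-statistic is at most $C$ times that of its decoupled version. Symmetrizing in one copy at a time then gives, for every finite family $(\phi_t)$,

$$\mathbb E\max_tR_{nj}(\phi_t)^2\le Cn^{1-2j}\,\mathbb E\max_tQ(\phi_t)^2.\tag{14}$$

Conditionally on the observations, the iterated Khintchine inequality gives

$$\big(\mathbb E_\sigma|Q(\phi)|^p\big)^{2/p}\le p^j\sum\phi^2(\xi^1_{i_1},\dots,\xi^j_{i_j}),\qquad p\ge2.\tag{15}$$

**PROOF OF LEMMA 2.1.** By (3) and (V), $(U_n)$ is tight with respect to $s$. By (1) with $V_n=\overline H_n$,

$$|v_n(t)^{1/2}-v_n(r)^{1/2}|^2\le K[|\overline H_n(t)-\overline H_n(r)|+n^{-1}].$$

Let $\chi_\delta$ be continuous, with values in $[0,1]$, equal to 0 on $[0,\delta/2]$ and to 1 on $[\delta,\infty)$. The functions $(\chi_\delta/q)(v_n)$ are bounded and asymptotically uniformly $s$-equicontinuous. Hence $U_n\cdot(\chi_\delta/q)(v_n)$ is tight with respect to $s$. For large $n$ it differs from $W_n$ by at most the supremum in (T), so $(W_n)$ is tight.

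In the i.i.d. case $v_n(t)\to m^2\zeta_1(t)$. Where this limit is 0, (T) gives $W_n(t)\to0$ in probability. At finitely many of the other points, the multivariate central limit theorem for U-statistics applies. □

**PROOF OF LEMMA 3.1.** We may assume $\delta\le\varepsilon/4$. For $x=2^{-i}\delta>n^{-\rho}$, $i\ge0$, let $T:=\{t\in F\colon x/2<v_n(t)\le x\}$. It suffices to prove

$$\mathbb P\big(\max_T|U_n|>\varepsilon x^\gamma/2\big)\le Cx .$$

Take an $x^4$-net $S$ of $T$ for $\mu=\overline H_n$, with $\operatorname{card}S\le4x^{-4}$. If $x^4<1/n$, then (9) gives

$$\max_T|U_n|-\max_S|U_n|\le n^{1/2}x^4\le x^2\le\varepsilon x^\gamma/4 .$$

If $x^4\ge1/n$, then by (3) this difference exceeds $\varepsilon x^\gamma/4$ with probability at most $Cx^{4-6\gamma}\le Cx$. Finally, (2) and $\max(x,n^{-1})\le x^{1/\rho}$ give

$$\mathbb P\big(\max_S|U_n|>\varepsilon x^\gamma/4\big)\le Cx^{-4+k(1/\rho-2\gamma)},$$

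which is at most $Cx$ for a sufficiently large fixed $k$. □

**PROOF OF THEOREM 3.2.** In this proof let $\rho:=\min(\theta,2)$.

Suppose $\gamma<1/(2\rho)$. Lemma 3.1 handles the points with $v_n>n^{-\rho}$ in (T). If $\theta>2$, the points with $0<v_n\le n^{-2}$ remain. Let $\varepsilon\le1$ and $x=2^{-i}n^{-2}$. Apply Lemma 5.1(i) to $H_n-\overline H_n$ on $\{x/2<v_n\le x\}$, with $a=\varepsilon x^\gamma n^{-1/2}/2$ and $D\le3/a$. The resulting probability is at most $Cn^{1/2}x^{1-3\gamma}$. The sum over $i\ge0$ is at most $Cn^{6\gamma-3/2}\to0$. Thus (T) holds.

Suppose now $1/(2\rho)\le\gamma<1/2$, so that $\rho>1$. Let $h(z_1,\dots,z_m):=z_1$ and $\xi_{ni}:=(i-1+\eta_i)/n$ with independent uniform $\eta_i$. Then $\overline H_n(t)=t$ on $[0,1]$, and (V) holds. At $t=(i-1+u)/n$, $0\le u\le1$,

$$U_n(t)=n^{-1/2}[1(\eta_i\le u)-u],\qquad v_n(t)=u(1-u)/n .$$

In particular $\mathbb EW_n(t)^2\le n^{2\gamma-1}\to0$ for all $t$.

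Take $u=2n^{1-\rho}$. For large $n$ we have $u<1/2$ and $n^{-\rho}<v_n(t)\le2n^{-\rho}$. With probability at least $1-e^{-2}$ some $\eta_i$ is at most $u$, and then $\sup|W_n|\ge n^{\rho\gamma-1/2}/4\ge1/4$. So $(W_n)$ is not tight. □

**PROOF OF PROPOSITION 3.3.** We bound the series by a constant independent of $F$. Write $N:=2^k\ge2m$; the index $n$ ranges over $[N,2N)$.

*Part 1. Reduction to nets.* For $l\in\mathbb Z$ put

$$x_{kl}:=4^lN^{-\rho},\qquad T_{kl}:=\{t\in F\colon x_{kl}/4<w_N(t)\le x_{kl}\},\qquad y_{kl}:=N^\kappa x_{kl}^{1/2}+b_kN^\beta x_{kl}^\gamma .$$

If $K\ge1$, then by (10) and Lemma 5.2 the points with $w_N\le N^{-3m-2}$ contribute at most $C/N$ to $\mathbb P(A_k)$. Since $w_N\le m/4$, we need only the $l$ with $N^{-3m-2}\le x_{kl}\le m$. If $\theta<m-1$, the cutoff and (10) allow us to require also $l\ge-l_0$ for some $l_0=l_0(m)$. Let $\Lambda_k$ be the set of remaining $l$. It has at most $Ck$ elements.

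Put $\tau_l:=\min(1,4^l)$ if $\rho=m-1$, and $\tau_l:=1$ otherwise. For $l\in\Lambda_k$,

$$\min(1,N^{m-1}x_{kl})\le\tau_l\le C\min(1,4^l).\tag{16}$$

So (11) and (12) apply to $T_{kl}$, with $N$ in place of $n$.

Fix $k$ and $l\in\Lambda_k$, and drop these indices from $x,y,T,\tau$. Since $0<\gamma-1/3\le1/6$, (16) gives

$$N^\beta x^\gamma=N^{-1/6}x^{1/3}4^{l(\gamma-1/3)}\ge cN^{-1/6}(\tau x)^{1/3}.\tag{17}$$

Take an $(x/(2N))^{1/2}$-net $S$ of $T$ for $\mu=H$. Then

$$\operatorname{card}S\le CN^{(3m+3)/2}\le CN^{2m},\qquad\max_T|U_n|\le\max_S|U_n|+y .$$

On $T$, the bracket in the definition of $A_k$ is at least $cy$. In view of (13), it is enough to find a constant $K_1$ such that, for $1\le j\le m$,

$$\sum_k\sum_{l\in\Lambda_k}b_k^3\,\mathbb P\Big(\max_n\max_{t\in S}|R_{nj}(g_{jt})|>K_1y\Big)\le C.\tag{18}$$

*Part 2. The terms $j\ge2$.* We use Lemma 9 of Chernozhukov, Chetverikov and Kato (2015): for independent vectors $(Y_{it})_{t\in S}$ with nonnegative coordinates,

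$$\mathbb E\max_t\sum_iY_{it}\le C\Big[\max_t\sum_i\mathbb EY_{it}+\log(2\operatorname{card}S)\,\mathbb E\max_{i,t}Y_{it}\Big].\tag{19}$$

Imai and Koike (2025) have extended this inequality to U-statistics; a crude iteration is enough here.

Let $\hat\nu_r$ be the empirical measure of $\xi^r_1,\dots,\xi^r_N$, and put

$$Z_r(t):=\int g_{jt}^2\,d(\hat\nu_1\times\dots\times\hat\nu_r\times\nu^{j-r}),\qquad0\le r\le j .$$

By (14), and (15) with $p=2+\log\operatorname{card}S$,

$$\mathbb E\max_SR_{Nj}(g_{jt})^2\le Ck^jN^{1-j}\,\mathbb E\max_SZ_j .$$

Given the first $r-1$ copies, $Z_r$ is an average of $N$ independent nonnegative vectors with mean $Z_{r-1}$. Apply (19) conditionally. In its last term, move the maximum inside the averages over the other coordinates. With $G:=\max_S|g_{jt}|\le1$, this gives

$$\mathbb E\max_SZ_r\le C\,\mathbb E\max_SZ_{r-1}+\frac{Ck}N\,\mathbb E\max_{i\le N}G^2(\xi^1_1,\dots,\xi^{r-1}_1,\xi^r_i,\xi^{r+1}_1,\dots,\xi^j_1).$$

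By (12) and the union bound, the last expectation is at most

$$\int_0^12a\min\{1,\,CN^jx(a^{-2}+\tau a^{-3})\}\,da\le C\big[kN^jx+(N^j\tau x)^{2/3}\big].$$

Starting from $Z_0\le N^{j-1}x$, we obtain

$$\mathbb E\max_SR_{Nj}(g_{jt})^2\le Ck^{j+2}\big[x+N^{-j/3}(\tau x)^{2/3}\big].$$

The sequence $n^{-1/2}\max_S|R_{nj}(g_{jt})|$ is a reversed submartingale. For $j\ge2$, Doob's inequality and (17) therefore give

$$\mathbb P\Big(\max_n\max_S|R_{nj}(g_{jt})|>y\Big)\le Ck^{m+2}\big[N^{-2\kappa}+b_k^{-2}N^{-1/3}\big].$$

This proves (18) for $j\ge2$ and every $K_1\ge1$.

*Part 3. Small summands of the linear term.* Here we use the Fuk–Nagaev truncation. Write $f_t:=g_{1t}$ and

$$\alpha:=N^{1/2}y,\qquad\pi_{kl}:=\nu\big(\max_T|f_t|>\alpha\big),\qquad\bar f_t:=f_t1(|f_t|\le\alpha).$$

We have $\int f_t^2d\nu\le x$ and $\alpha^2\ge N^{1+2\kappa}x$. Since $f_t$ is centered, $n|\int\bar f_t\,d\nu|\le2Nx/\alpha\le2\alpha$.

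By Bennett's inequality, a sum of independent centered variables bounded by $M$, with total variance at most $V$, exceeds $z$ in modulus with probability at most $2(eV/(zM))^{z/M}$. Apply this to the centered $\bar f_t(\xi_i)$, with $M=2\alpha$, $V=2Nx$ and $z=2K_0\alpha$, where $K_0:=2+(m+1)/\kappa$. The bound is at most $2N^{-2\kappa K_0}\le2N^{-2m-2}$. Summing over $n$ and $t\in S$, we find

$$\mathbb P\Big(\max_n\max_S|R_{n1}(f_t)|>(2K_0+2)y\Big)\le C/N+2N\pi_{kl}.$$

It remains to bound $\sum_k\sum_{l\in\Lambda_k}b_k^3N\pi_{kl}$.

*Part 4. Large summands of the linear term.* Put

$$a_{kl}:=b_kN^{1/2+\beta}x_{kl}^\gamma=b_k4^{l\gamma}N^{-(\rho-1)/3}.$$

Then $a_{kl}\le\alpha$ and

$$b_k^3N=4^{-l(3\gamma-1)}\,a_{kl}^3/x_{kl}.\tag{20}$$

If $a_{kl}>\tau_l$, then (12) gives $N\pi_{kl}\le CNx/\alpha^2\le CN^{-2\kappa}$. These pairs $(k,l)$ have a bounded total contribution.

For the other pairs, fix $l$. Apply Lemma 5.1(ii), with $\lambda=2^{-(\rho-1)/3}$, to the process $f_t(\xi_1)$ and to those $k$ for which $l\in\Lambda_k$ and $a_{kl}\le\tau_l$. Its hypotheses hold because $(b_k)$ is nonincreasing. By (11), the union occurring there lies within distance $\tau_l$ of $\Gamma(\tau_l)$, so its measure is at most $C\tau_l$. By (16) and (20), these pairs contribute in total at most

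$$C\sum_{l\in\mathbb Z}4^{-l(3\gamma-1)}\min(1,4^l).$$

This is finite because $0<3\gamma-1<1$. □

**PROOF OF PROPOSITION 3.4.** We may assume $d_k\ge1/k$. Choose $1\le\lambda_k\to\infty$ with $\sum\lambda_k^4d_k^3<\infty$. With $N:=2^k$, put

$$a_k:=\lambda_kd_kN^{-(\rho-1)/3},\qquad p_k:=N^{-\rho}a_k^{-2},\qquad D_k:=\lceil\lambda_k/(Np_k)\rceil .$$

Then $Np_k=(\lambda_kd_k)^{-2}N^{-(\rho-1)/3}\to0$, and $D_ka_k\le2\lambda_k^4d_k^3$ for large $k$. Starting from a sufficiently large $k$, we can therefore place $D_k$ intervals of length $a_k$ for each $k$, all disjoint, in $[0,1)$. Call these the intervals of generation $k$, and use the Example with $p_J=p_k$ for them.

Let $n$ be large and $N\le n<2N$. Since $m^2/4>1$ and $\rho\le m-1$, (7) gives $n^{-\rho}<v_n(t_J)\le C_0n^{-\rho}$ for every $J$ of generation $k$.

With probability at least $1-\exp(-ND_kp_k)\ge1-e^{-\lambda_k}$, one of these intervals is marked by one of $\xi_1,\dots,\xi_n$. Let $J$ be the first such interval. Then $B_{nJ}\ge m/n$, while the mean subtracted in (6) is at most $mp_k\le m/(2n)$. Since $\rho\gamma_\rho=(\rho-1)/3+1/2$, (6) yields

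$$U_n(t_J)\ge\tfrac12\lambda_kd_kn^{-\rho\gamma_\rho}-|\Delta_{nJ}|.$$

The choice of $J$ is $\mathscr X$-measurable, so $\Delta_{nJ}=O_{\mathbb P}(n^{-\rho/2})$. This is $o_{\mathbb P}(d_kn^{-\rho\gamma_\rho})$, because $\gamma_\rho<1/2$ and $d_k\ge1/k$. □

**PROOF OF THEOREM 3.5.** Write $\gamma:=\gamma_\rho\in(1/3,1/2)$.

(i) ⇒ (ii). It suffices to verify (T) for $q(x)=x^\gamma$. Lemma 3.1, with 1 in place of $\rho$, handles the points with $v_n>1/n$. For the others, apply Proposition 3.3 with $\kappa<1/2-\gamma$ and $b_k\equiv b\in(0,1]$; here $\beta=0$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sup\{|W_n(t)|\colon v_n(t)\le1/n\}\le K\big[n^{\kappa+\gamma-1/2}+b\big].$$

Since $b$ is arbitrary, (T) follows.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Suppose that $\delta_i:=q(x_i)x_i^{-\gamma}\to0$ for some $x_i\downarrow0$. Let $k_i$ be the least integer with $C_02^{-k_i\rho}\le x_i$. Passing to a subsequence, assume that the $k_i$ are positive and distinct and that $\sum\delta_i^3<\infty$. Apply Proposition 3.4 with $d_{k_i}:=\delta_i$ and $d_k:=1/k$ for all other $k$.

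For $n=2^{k_i}$ and the points $t$ occurring in that proposition, we have $v_n(t)>n^{-\theta}$ and $q(v_n(t))\le q(x_i)\le C\delta_in^{-\rho\gamma}$. Hence $\sup|W_n|\to\infty$ in probability along these $n$. □

**PROOF OF COROLLARY 3.6.** Use the construction of Proposition 3.4 with $\rho=\theta$ and $d_k=1/k$. In row $n$, set $p_J=0$ for all intervals outside generation $\lfloor\log_2n\rfloor$. By (7), $\sup_tv_n(t)\le Cn^{-\theta}$. So the constant function $V_n\equiv n^{-\theta}$ satisfies the modified form of (1). It is trivially equicontinuous, and no point is cut off.

The weighted process is then $n^{\theta\gamma}U_n$. The lower bound in the proof of Proposition 3.4 is unchanged, and it shows that $n^{\theta\gamma}\sup|U_n|\to\infty$ in probability. □

**PROOF OF THEOREMS 4.1 AND 4.2.** Take $\theta=\infty$ and $\kappa=\beta/2$ in Proposition 3.3. Outside $A_k$,

$$M_n(\gamma)\le Cn^{\beta/2}+Kb_kn^\beta\qquad\text{for }2^k\le n<2^{k+1}.\tag{21}$$

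With $b_k$ equal to an arbitrarily small constant, the Borel–Cantelli lemma gives Theorem 4.1(i).

For Theorem 4.2(ii), put $e_k:=\varepsilon_{2^k}$, so that $\sum e_k^3=\infty$. Let $b_k:=e_k(e_0^3+\dots+e_k^3)^{-1/3}$. This sequence is nonincreasing and at most 1. Moreover $b_k=o(e_k)$, and $\sum b_k^3=\infty$ by the Abel–Dini theorem. The last series still diverges when restricted to $\{k\colon b_k\ge1/k\}$. Hence $\mathbb P(A_k)\to0$ along a subsequence of this set. By (21), $M_{2^k}(\gamma)/(e_k2^{k\beta})\to0$ in probability along that subsequence, and so almost surely along a further one.

For the lower bounds, Proposition 3.4 with $\rho=m-1$ gives a regular kernel with

$$M_n(\gamma)/\big(d_{\lfloor\log_2n\rfloor}n^\beta\big)\to\infty\quad\text{in probability.}$$

The choice $d_k:=\varepsilon_{2^k}$ proves Theorem 4.2(i). For Theorem 4.1(ii), take $d_k:=\varepsilon_{2^k}$ along a subsequence on which these numbers have summable cubes, and $d_k:=1/k$ elsewhere. □

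**PROOF OF THEOREM 4.3.** *Part 1. Monotone families.* Let $(\phi_t)$ be a finite family of symmetric functions on $Z^j$, nondecreasing in $t$, with $|\phi_t|\le\Phi$ for a bounded $\Phi$. We recall the standard bound

$$\mathbb E\max_tR_{nj}(\phi_t)^2\le Cn^{1-j}\int\Phi^2d\nu^j.\tag{22}$$

To verify it, condition on the observations and put $u(t):=2\sum\Phi\phi_t$, with the sum taken as in (15). That inequality gives $\mathbb E_\sigma[Q(\phi_t)-Q(\phi_r)]^4\le C[u(t)-u(r)]^2$. Theorem 12.2 of Billingsley (1968), with (15) at the first index, yields

$$\mathbb P_\sigma\big(\max_t|Q(\phi_t)|>z\big)\le Cz^{-4}\Big(\sum\Phi^2\Big)^2 .$$

Thus $\mathbb E_\sigma\max_tQ(\phi_t)^2\le C\sum\Phi^2$, and (14) gives (22).

*Part 2. The upper bound.* Let $L:=\log n$. By Lemma 5.2 we may discard the points with $w_n\le n^{-8}$. The others lie in $O(L)$ sets $\{x/4<w_n\le x\}$ with $x=4^l/n\ge n^{-8}$.

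For each such set put $\tau:=\min(1,4^l)$ and $a:=\min(\tau,2^lL^{-1/2})$. By (11), it splits into at most $C\tau/a\le C(1+2^{-|l|}L^{1/2})$ cells on which $H$ varies by at most $a$. There are $O(L)$ cells altogether. Fix one of them, with first point $t'$ and last point $t''$; the maxima below are over this cell.

The family $\psi_t-H(t')$ is nondecreasing. Its envelope $|g_{2t'}|+\psi_{t''}-\psi_{t'}$ has second moment at most $2nx+2a\le4nx$. By (22),

$$\mathbb E\max R_{n2}(g_{2t})^2\le Cx .$$

Write $f_t:=g_{1t}$, $\Phi:=|f_{t'}|+|f_{t''}|$ and $A:=\{\Phi>a\}$. Then $f_t1_A$ is the difference of the nondecreasing families $[f_t+H(t)-H(t')]1_A$ and $[H(t)-H(t')]1_A$. Both are bounded in modulus by $2\Phi$, so (22) gives

$$\mathbb E\max R_{n1}(f_t1_A)^2\le Cx .$$

By Chebyshev's inequality, the probability that either of these two parts exceeds $K(xL)^{1/2}$ in modulus on some cell is at most $CK^{-2}$.

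For the remaining part, (8) gives $|f_t|1_{A^c}\le2a\le2(nx/L)^{1/2}$. By Bernstein's inequality, for $K\ge1$,

$$\mathbb P\big(|R_{n1}(f_t1_{A^c})|>K(xL)^{1/2}\big)\le2n^{-K/5}.$$

Both $f_t1_{A^c}+H(t)$ and $H(t)-\int_{A^c}f_t\,d\nu$ are nondecreasing in $t$. Hence so is $R_{n1}(f_t1_{A^c})+2n^{1/2}H(t)$. By (9), at the cost of an error $x^{1/2}$ we need only consider $Cn^5$ points of the cell. Combining the three parts through (13), we get $\limsup_n\mathbb P(M_n>CKL^{1/2})\le CK^{-2}$ for all $K\ge30$.

*Part 3. The lower bound.* Use the Example with $m=2$, intervals $J_1,J_2,\dots$ of lengths $1/(2i^2)$, and all $p_J=1/2$. Let $Y_i$ be the number of observations among $\xi_1,\dots,\xi_n$ that mark $J_i$. These are independent binomial variables. With $\delta:=(L/n)^{1/2}/4$, the de Moivre–Laplace approximation gives

$$\mathbb P(Y_i/n\ge1/2+\delta)=n^{-1/8+o(1)}.$$

So, with probability tending to 1, this event occurs for some $i\le n^{1/4}$. Let $J=J_i$ for the first such $i$. Then

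$$B_{nJ}\ge1-(1-Y_i/n)^2\ge3/4+\delta/2,$$

and the mean subtracted in (6) is $3/4$. Hence $U_n(t_J)\ge a_JL^{1/2}/16-O_{\mathbb P}(n^{-1/2})$. Since $a_J\ge n^{-1/2}/2$, (7) gives $0<v_n(t_J)\le Ca_J^2$. Therefore $M_n\ge cL^{1/2}-O_{\mathbb P}(1)$. □

**PROOF OF COROLLARY 4.4.** A kernel of order 1 may be viewed as one of order 2. By Theorem 4.3,

$$\sup\{|W_n(t)|\colon v_n(t)\le1/n\}\le n^{\gamma-1/2}M_n\to0\quad\text{in probability.}$$

Lemma 3.1 with $\rho=1$ gives the rest of (T), and Lemma 2.1 applies. □
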